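# HARD THRESHOLDING PROPERTY OF BAYES FACTOR ESTIMATORS IN WAVELET REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Bayes factor estimators of wavelet coefficients are usually analysed as hard thresholding rules. We determine when they are. Let the error density $\eta$ on $\mathbb R^N$ be positive, continuous, spherically symmetric and unimodal. The estimator is a hard thresholding rule for all spherically symmetric priors and all prior odds if and only if $\Delta\eta/\eta$ is a nondecreasing function of $|x|>0$. Otherwise every nondegenerate such prior with finite variance fails, for some odds, at every sufficiently small scale. The same condition characterizes the monotone likelihood ratio property of the norm of the observation. It is preserved by convolution, and hence by the wavelet transform of independent errors. Log-concavity does not suffice, even after averaging: for one log-concave density, the condition fails for every weighted sum whose largest absolute weight is unique. For Student-$t$ errors and priors with $a$ and $b$ degrees of freedom, the rule is hard thresholding at all scales and odds exactly when $b\le b^*(a,N)$. The boundary is determined by an explicit integral inequality and satisfies $\min(a,1)\le b^*<2$.

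*Key words and phrases:* Bayes factor, heavy tails, monotone likelihood ratio, nonparametric regression, total positivity, wavelets.

## 1. Introduction

Consider the regression model

$$Y_i=f(i/n)+Z_i,\qquad i=1,\dots,n,\tag{1.1}$$

with independent and identically distributed errors. The *Bayes factor* estimator of Vidakovic (1998) retains an empirical wavelet coefficient if the posterior odds favour a nonzero value, and replaces it by zero otherwise. Pensky and Sapatinas (2007) studied its risk over Besov balls for many error and prior distributions.

Their analysis works with thresholds, which requires the Bayes factor to increase with the size of the coefficient. Otherwise the estimator may retain one coefficient and discard a larger one at the same level. Their Lemma 1 gives this monotonicity for normal and double-exponential errors. It also treats Student-$t$ errors and priors, in the limit where the prior is much wider than the noise. We ask for exactly which error distributions the Bayes factor estimator is a hard thresholding rule.

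For normal errors monotonicity is well known. See Johnstone and Silverman (2004) and, for spherically symmetric priors, Shively and Walker (2013). For the one-sided problem the answer is log-concavity, which is equivalent to a monotone likelihood ratio in a location family. For the two-sided problem, the variation diminishing property shows that it suffices for a symmetric density on the line to be a Pólya frequency function of order three (PF$_3$); see Karlin (1968). Elliott, Kudrin and Wüthrich (2022) assume the same monotonicity in their study of $p$-values, and verify it for normal and chi-square statistics.

The closest work we know of is Paindaveine (2024). It gives a sufficient condition for a symmetric location family on the line to admit a uniformly most powerful test among tests with symmetric power. We have seen only the abstract of that paper, and we claim no priority for univariate sufficient conditions or for the individual examples in Section 4.

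Our main result is a condition that is both necessary and sufficient, holds in every dimension, and presupposes no differentiability: $\Delta\eta/\eta$ must be radially nondecreasing. In other words, $\eta$ must be the ground state of a single-well potential. On the line, this class lies strictly between the symmetric PF$_3$ densities and the symmetric log-concave ones. It plays the role for two-sided problems that log-concavity plays for one-sided ones and, like the class of Ibragimov (1956), it is closed under convolution. We also show that the Central Limit Theorem need not bring an error distribution into the class. Student-$t$ errors lie outside it, and for them we find exactly which Student-$t$ priors give hard thresholding at all scales.

Section 2 describes the model and Section 3 states the results. Section 4 gives examples, and Section 5 a summary. Proofs are in the Appendix.

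## 2. The Bayesian Model

After an orthogonal discrete wavelet transform (DWT) of (1.1), an empirical coefficient has the form $X=\theta+\varepsilon$. We allow $X\in\mathbb R^N$. The usual term-by-term estimator has $N=1$, while $N>1$ covers blocks of coefficients, as in Abramovich, Besbeas and Sapatinas (2002).

The error $\varepsilon$ is modelled by a density $\eta$, and $\theta$ has the prior

$$\theta\sim\pi\,\xi_s+(1-\pi)\,\delta_0,\qquad 0<\pi<1 .$$

Here $\xi$ is a spherically symmetric distribution and $\xi_s$ is its rescaling by the factor $s>0$. With prior odds $\beta=(1-\pi)/\pi$, the Bayes factor estimator is

$$\hat\theta=X\,I\big(\zeta_s(X)>\beta\big),\qquad \zeta_s(x)=\frac{(\xi_s*\eta)(x)}{\eta(x)}.\tag{2.1}$$

In the notation of Pensky and Sapatinas (2007), $X=\sqrt n\,d_{jk}$ and $s=\sqrt n/\nu_j$. Thus $s$ is large at coarse resolution levels and tends to zero at the finest ones.

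We identify a radial function with its profile in $r=|x|$. We call (2.1) a *hard thresholding rule* if $\hat\theta=X\,I(|X|>t)$ for some $t\in[0,\infty]$. Under assumption (A0) below, $\zeta_s$ is positive, continuous and radial. Hence (2.1) is a hard thresholding rule for every $\beta>0$ if and only if $\zeta_s(r)$ is nondecreasing. Indeed, if $r_1<r_2$ and $\zeta_s(r_1)>\beta>\zeta_s(r_2)$, the rule retains the smaller observation and discards the larger.

Let $\sigma_t$ be the uniform distribution on the sphere of radius $t$, with $\sigma_0=\delta_0$, and put

$$K(r,t)=(\sigma_t*\eta)(x),\qquad |x|=r.$$

For $N=1$, $K(r,t)=\{\eta(r-t)+\eta(r+t)\}/2$. Given $\theta$, the density of $|X|$ is $\omega_Nr^{N-1}K(r,|\theta|)$, where $\omega_N$ is the area of the unit sphere. Moreover,

$$\zeta_s(r)=\int\frac{K(r,s|\theta|)}{K(r,0)}\,\xi(d\theta).\tag{2.2}$$

## 3. Characterization of Hard Thresholding

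### 3.1. Assumptions

**(A0)** The density $\eta$ is positive, continuous and spherically symmetric, and is nonincreasing in $|x|$.

**(A1)** The prior $\xi$ is not $\delta_0$, and $u^2\,\xi(|\theta|>u)=o(m(u))$ as $u\to\infty$, where $m(u)=\int_{|\theta|\le u}|\theta|^2\,\xi(d\theta)$.

Condition (A1) says that $\xi$ is in the domain of attraction of the normal law. It holds for all nondegenerate priors with finite variance, and for the Student-$t$ prior with two degrees of freedom. It is used only where stated.

Let $\mathcal S_N$ be the class of densities satisfying (A0) for which

$$\Delta\eta=V(|x|)\,\eta\quad\text{on }\mathbb R^N\setminus\{0\},\tag{3.1}$$

in the sense of distributions, for some **nondecreasing** function $V:(0,\infty)\to\mathbb R$. For locally bounded $V$, (3.1) means that $\eta'(r)$ exists, is locally Lipschitz, and satisfies $(r^{N-1}\eta')'=r^{N-1}V\eta$ almost everywhere. For $N=1$ the requirement is simply that $\eta''/\eta$ be nondecreasing on $(0,\infty)$. A cusp at the origin is allowed.

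### 3.2. Errors that give hard thresholding for every prior

**Theorem 1.** *Let $N\ge1$ and let $\eta$ satisfy* (A0)*. The following are equivalent.*

(a) *$\eta\in\mathcal S_N$.*

(b) *$K(r,t_2)/K(r,t_1)$ is nondecreasing in $r$ whenever $0\le t_1<t_2$. That is, $|X|$ has monotone likelihood ratio in $|\theta|$.*

(c) *Rule* (2.1) *is a hard thresholding rule for every spherically symmetric $\xi$, every $s>0$ and every $\beta>0$.*

(d) *For some $\xi$ satisfying* (A1) *and some sequence $s_l\to0$, rule* (2.1) *is a hard thresholding rule for every $s_l$ and every $\beta>0$.*

Thus one prior decides the matter for all priors. If $\eta\notin\mathcal S_N$, then for every $\xi$ satisfying (A1), the function $\zeta_s$ fails to be nondecreasing for all sufficiently small $s$. For normal $\eta$, statement (b) is the classical monotone likelihood ratio of the noncentral chi-square distribution.

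**Corollary 1.** *Let $\eta$ satisfy* (A0)*. Each of the following is equivalent to $\eta\in\mathcal S_N$.*

(i) *For every $t>0$, the test that rejects $\theta=0$ when $|X|>t$ is uniformly most powerful among orthogonally invariant tests of its size.*

(ii) *The $p$-value based on $|X|$ has a nonincreasing density under every distribution of $\theta$.*

**Corollary 2.** *Every density in $\mathcal S_1$ is log-concave, and so has an exponential moment.*

Outside $\mathcal S_N$, a weaker condition still gives hard thresholding for sufficiently sparse priors.

**Proposition 1.** *Let $\eta$ satisfy* (A0) *and* (3.1) *with $V$ locally bounded on $(0,\infty)$. Suppose that, for some $r_0\ge0$,*

$$V(r)\le V(r')\quad\text{whenever }0<r<r'\text{ and }r'>r_0 .\tag{3.2}$$

*Then* (2.1) *is a hard thresholding rule for every spherically symmetric $\xi$, every $s>0$ and every $\beta\ge\eta(0)/\eta(r_0)$.*

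### 3.3. Do the wavelet coefficients inherit the property?

The true error of a wavelet coefficient is a weighted sum $\sum_iw_iZ_i$, where $(w_i)$ is a row of the DWT. Its density depends on the level and is rarely explicit. The next result makes it unnecessary to compute it.

**Theorem 2.** *The class $\mathcal S_N$ is closed under rescaling and convolution. In particular, suppose the density of $Z_1$ in* (1.1) *belongs to $\mathcal S_1$. Then the error density of every wavelet coefficient belongs to $\mathcal S_1$, for every orthogonal DWT and every $n$.*

If $Z_1$ has no exponential moment, Corollary 2 shows that no coefficient has an error density in $\mathcal S_1$. For log-concave errors one might expect asymptotic normality to give the property at coarse levels. This is false in general.

**Theorem 3.** *Let $Z_1,Z_2,\dots$ be independent, with the symmetric log-concave density proportional to $e^{-\phi}$, where*

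$$\phi(z)=\sum_{k\ge1}2^{-k}\,(|z|-2^k)_+ .$$

*For every $n\ge1$ and every nonzero $w\in\mathbb R^n$ for which $\max_i|w_i|$ is attained at only one index, the density of $\sum_iw_iZ_i$ is not in $\mathcal S_1$.*

The weights may be arbitrarily close to equal, so the standardized sum may be arbitrarily close to normal.

### 3.4. Student-$t$ errors

Let $a,b>0$ and

$$\eta(x)\propto(1+|x|^2)^{-(a+N)/2},\qquad \xi(\theta)\propto(1+|\theta|^2)^{-(b+N)/2}.\tag{3.3}$$

Other scalings of $\eta$ reduce to this one. Here

$$V(r)=(a+N)\,\frac{(a+2)r^2-N}{(1+r^2)^2}.$$

This is positive for large $r$ and tends to zero, so $\eta\notin\mathcal S_N$. By Theorem 1, only priors violating (A1) can give hard thresholding at all scales and odds.

**Theorem 4.** *For model* (3.3) *there is a number $b^*=b^*(a,N)\in(0,2)$ with the following properties.*

(i) *If $b\le b^*$, then* (2.1) *is a hard thresholding rule for all $s>0$ and $\beta>0$.*

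(ii) *If $b>b^*$, then for every sufficiently small $s$ there is a $\beta$ for which it is not.*

(iii) *Let $0<b<2$ and $c=(a+b)/2$. Then $b\le b^*$ if and only if*

$$\Phi(y):=\int_1^\infty\frac{w^{c-1}\{(c+N)w-cy\}}{(w-1)^{b/2}\,(w+y)^{c+N/2+1}}\,dw\ \ge\ 0\quad\text{for all }y\ge0 .$$

(iv) *We have $\min(a,1)\le b^*\le a$ and $b^*\ge2-48e^{-a/13}$. In particular, $b^*=a$ for $a\le1$, and $b^*\to2$ as $a\to\infty$.*

**Corollary 3.** *For Student-$t$ errors with $a\ge1$, every scale mixture of Cauchy priors gives a hard thresholding rule for all $s$ and $\beta$. For $N=1$ this includes the quasi-Cauchy prior of Johnstone and Silverman* (2004) *and the horseshoe prior of Carvalho, Polson and Scott* (2010).

**Remark 1.** The failure for $b>a$ reflects the familiar conflict between the tails of the prior and the likelihood (Dawid (1973)). For $b^*<b<a$ there is no such conflict, since $\zeta_s(r)\to\infty$ as $r\to\infty$, and yet the rule fails. The monotonicity in Lemma 1 of Pensky and Sapatinas (2007) concerns $s\to\infty$ and is consistent with (ii).

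## 4. Examples and Comparisons

**Concave scores.** With $\psi=-\eta'/\eta\ge0$,

$$V=\psi^2-\psi'-(N-1)\psi/r .$$

If $\psi$ is concave on $(0,\infty)$, then $\psi$ is nondecreasing, while $\psi'$ and $\psi/r$ are nonincreasing. Hence $\eta\in\mathcal S_N$. This covers the normal, double-exponential, logistic, hyperbolic secant and Huber densities. By Theorem 2 it also covers their convolutions.

**Power exponential errors.** For $\eta\propto\exp(-r^p)$,

$$V(r)=p^2r^{2p-2}-p(p+N-2)r^{p-2}.$$

Therefore $\eta\in\mathcal S_N$ *if and only if* $1\le p\le2$. For $p<1$, $V$ is eventually positive and tends to zero. For $p>2$, $V(0+)=0$ and $V$ is negative near zero, although $\eta$ is log-concave. In the latter case (3.2) holds with $r_0^p=(p+N-2)/p$, so odds $\beta\ge\exp\{1+(N-2)/p\}$ always give hard thresholding.

**Comparison with PF$_3$.** At points where it is smooth, a PF$_3$ density satisfies $\det[\eta^{(i+j)}]_{i,j=0}^2\le0$, as one sees by letting the nodes of a third-order minor coalesce. When $\psi'>0$, this determinant equals $\eta^3\psi'^2\{(\log\psi')''-2\psi'\}$. For $\eta\propto\exp(-|x|^p)$ with $1<p<2$, the factor in braces is $(2-p)x^{-2}-2p(p-1)x^{p-2}$, which is positive for small $x>0$. These densities belong to $\mathcal S_1$ but are not PF$_3$.

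## 5. Discussion and Concluding Remarks

Table 1 collects the conclusions for $N=1$. "Yes" means hard thresholding at all scales and odds. "No" means failure, for some odds, at every sufficiently small scale.

Table 1. Is the Bayes factor estimator a hard thresholding rule?

| Error $\eta$ | Priors satisfying (A1) | Cauchy, quasi-Cauchy, horseshoe priors |
|---|---|---|
| Normal, double-exponential, logistic, Huber | Yes | Yes |
| Power exponential, $1\le p\le2$ | Yes | Yes |
| Power exponential, $p>2$ | No; holds for $\beta\ge e$ | Holds for $\beta\ge e$ |
| Power exponential, $p<1$ | No | Not settled here |
| Student-$t$, $a\ge1$ | No | Yes |

The odds at which a rule fails may form a narrow range, and we make no claim about convergence rates. Theorem 3 does not cover tied largest weights, such as those of the Haar transform. For $a>1$, we have no closed form for $b^*$ beyond the criterion in Theorem 4(iii).

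In practical terms, an error model in $\mathcal S_1$ leaves the choice of symmetric prior free: the estimator can always be computed from one threshold per level. With Student-$t$ errors, the same guarantee requires a prior of infinite variance, and for $a\ge1$ the Cauchy prior provides it.

## Appendix. Proofs

### A.1. A comparison lemma

The proof below combines Green's identity with a two-point reflection argument. Such reflections are standard in symmetrization theory; see Baernstein and Taylor (1976).

**Lemma 1.** *Under the assumptions of Proposition* 1*, $K(r,t)/K(r,0)$ is nondecreasing in $r\ge r_0$ for every $t>0$. If $r_0=0$, then statement* (b) *of Theorem* 1 *holds.*

**Proof.** *Step 1: the Laplacian at the origin.* Let $F(r)=r^{N-1}\eta'(r)\le0$. Then

$$F(r)=F(1)-\int_r^1u^{N-1}V(u)\eta(u)\,du .$$

By (3.2), $V$ is bounded above near zero. If the negative part of the integrand were not integrable at zero, we would have $F(r)\to+\infty$. Hence $V\eta$ is locally integrable on $\mathbb R^N$, and $F(0+)$ exists, is finite, and is nonpositive.

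For $h\in C_c^\infty(\mathbb R^N)$, Green's identity gives

$$\int_{|x|>\epsilon}\eta\,(\Delta h-Vh)=\eta'(\epsilon)\int_{|x|=\epsilon}h\,dS-\eta(\epsilon)\int_{|x|<\epsilon}\Delta h .$$

Letting $\epsilon\to0$ shows that $\Delta\eta$ is the signed Radon measure $V\eta\,dx-c_0\delta_0$, where $c_0=-\omega_NF(0+)\ge0$.

Define a signed Radon measure on $\mathbb R^N\times\mathbb R^N$ by

$$Q(dy,dz)=\eta(y)\,dy\;\Delta\eta(dz)-\Delta\eta(dy)\;\eta(z)\,dz .$$

It is antisymmetric in $(y,z)$ and does not charge $\{|y|=|z|\}$. On $\{|y|<|z|\}$ it equals

$$\eta(y)\eta(z)\{V(|z|)-V(|y|)\}\,dy\,dz+c_0\,\delta_0(dy)\,\eta(z)\,dz .$$

Consequently,

$$Q\ge0\quad\text{on }\{|y|<|z|,\ |z|>r_0\}.\tag{A.1}$$

*Step 2: a flux identity.* Let $q_1,q_2$ be smooth, compactly supported, radial probability densities. Assume that, for some $t_0>0$, $q_1$ is supported in $\{|u|\le t_0\}$ and $q_2$ in $\{|u|\ge t_0\}$. Put $g_i=q_i*\eta$ and, for $R>0$,

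$$H(y,z)=\int_{|x|<R}q_1(x-y)\,q_2(x-z)\,dx .$$

The function $H$ is continuous and compactly supported. Green's identity, Fubini's theorem and the antisymmetry of $Q$ give

$$\omega_NR^{N-1}g_1(R)^2\Big(\frac{g_2}{g_1}\Big)'(R)=\int_{|x|<R}(g_1\Delta g_2-g_2\Delta g_1)=\iint_{|y|<|z|}\{H(y,z)-H(z,y)\}\,dQ.\tag{A.2}$$

*Step 3: reflection.* Fix $|y|<|z|$, and let $x\mapsto x^*$ be the reflection that exchanges $y$ and $z$. The half-space $P=\{x:|x-y|<|x-z|\}$ contains the origin, so $|x|\le|x^*|$ for $x\in P$. The function

$$D(x)=q_1(x-y)q_2(x-z)-q_1(x-z)q_2(x-y)$$

satisfies $D(x^*)=-D(x)$. Its second product can be nonzero only if $|x-z|\le t_0\le|x-y|$, which is impossible on $P$. Thus $D\ge0$ on $P$, and

$$H(y,z)-H(z,y)=\int_PD(x)\{I(|x|<R)-I(|x^*|<R)\}\,dx\ \ge\ 0.\tag{A.3}$$

*Step 4: conclusion.* If $r_0=0$, then (A.1)–(A.3) show that $g_2/g_1$ is nondecreasing. Given $0\le t_1<t_2$, take $t_0=(t_1+t_2)/2$ and let $q_i$ converge weakly to $\sigma_{t_i}$. Since $\eta$ is bounded and continuous, $g_i\to K(\cdot,t_i)$ pointwise. This proves (b).

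For general $r_0$, take $q_1$ supported in $\{|u|\le\epsilon\}$, with $\epsilon<t$, and take $R>r_0+\epsilon$. If $|y|<|z|\le r_0$, then $D$ is supported in $\{|x|<R\}$, so $H(y,z)-H(z,y)=\int_{\mathbb R^N}D=0$. Only the region in (A.1) therefore contributes to (A.2), and $g_2/g_1$ is nondecreasing on $(r_0+\epsilon,\infty)$. Let $\epsilon\to0$ and $q_2\to\sigma_t$. ∎

### A.2. Proofs of statements in Section 3.2

**Proof of Theorem 1.** Lemma 1 gives (a)⇒(b), and (2.2) gives (b)⇒(c). The implication (c)⇒(d) is trivial.

Assume (d). Put $\kappa_s=s^2m(1/s)$, which is positive for small $s$. Let $h\in C_c^\infty(\mathbb R^N)$ and $0<\delta<1$. Expand $h(x-s\theta)$ to second order on $\{|s\theta|\le1\}$ and use the spherical symmetry of $\xi$. This yields

$$\Big\|\xi_s*h-h-\frac{\kappa_s}{2N}\Delta h\Big\|_\infty\le C_h\int\min(|s\theta|^3,1)\,\xi(d\theta)\le C_h\{\delta\kappa_s+\xi(|\theta|>\delta/s)\}.$$

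By (A1), $\xi(|\theta|>\delta/s)=o(s^2m(\delta/s))=o(\kappa_s)$ for fixed $\delta$. Hence the left-hand side is $o(\kappa_s)$.

The radial functions $V_l=2N(\zeta_{s_l}-1)/\kappa_{s_l}$ are nondecreasing by (d), and

$$\int V_l\,\eta\,h=\frac{2N}{\kappa_{s_l}}\int\eta\,(\xi_{s_l}*h-h)\ \longrightarrow\ \int\eta\,\Delta h.\tag{A.4}$$

Fix $r>0$. For nonzero $h\ge0$ supported in $\{r<|x|<2r\}$, we have $V_l(r)\le\int V_l\eta h/\int\eta h$. For such $h$ supported in $\{r/2<|x|<r\}$, the reverse inequality holds. By (A.4), the sequence $V_l(r)$ is therefore bounded.

By Helly's theorem, a subsequence of $V_l$ converges on $(0,\infty)$, pointwise and locally boundedly, to a finite nondecreasing function $V$. Passing to the limit in (A.4), for $h$ supported away from the origin, gives (3.1). ∎

**Proof of Corollary 1.** Invariant tests are functions of $|X|$. The likelihood ratio of $|X|$ for $|\theta|=u$ against $\theta=0$ is the continuous function $L_u(r)=K(r,u)/K(r,0)$. By the Neyman–Pearson lemma, including its necessity part, (i) holds if and only if every $L_u$ is nondecreasing.

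The density of the $p$-value at the point $P(|\varepsilon|>r)$ is the average of $L_{|\theta|}(r)$ over $\theta$. So (ii) also holds if and only if every $L_u$ is nondecreasing. By (2.2), this is statement (c) of Theorem 1. ∎

**Proof of Corollary 2.** For real $r$ and $t$, $2K(r+L,t+L)\to\eta(r-t)$ as $L\to\infty$. By (b), $\eta(r-t_2)/\eta(r-t_1)$ is nondecreasing in $r$ whenever $t_1<t_2$. For a positive continuous function, this is log-concavity. ∎

**Proof of Proposition 1.** By Lemma 1 and (2.2), $\zeta_s$ is nondecreasing on $[r_0,\infty)$. For $r\le r_0$ we have $\zeta_s(r)\le\eta(0)/\eta(r_0)\le\beta$. ∎

### A.3. Proofs of statements in Section 3.3

**Proof of Theorem 2.** Closure under rescaling is immediate. Let $\eta_1,\eta_2\in\mathcal S_N$ have kernels $K_1,K_2$. Their convolution is positive and continuous. It is radially nonincreasing because each $\eta_i$ is a mixture of uniform densities on centred balls, and the overlap of two balls decreases with the distance between their centres. Its kernel is

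$$K(r,t)=\int_0^\infty K_1(r,u)\,K_2(u,t)\,\omega_Nu^{N-1}\,du .$$

The basic composition formula (Karlin (1968)) gives

$$\det[K(r_i,t_j)]_{i,j\le2}=\iint_{u_1<u_2}\det[K_1(r_i,u_j)]\,\det[K_2(u_i,t_j)]\;\omega_N^2(u_1u_2)^{N-1}\,du_1du_2 .$$

For $r_1<r_2$ and $t_1<t_2$, the integrand is nonnegative by Theorem 1(b). Hence $\eta_1*\eta_2$ satisfies (b) and belongs to $\mathcal S_N$. The last assertion follows by induction on the number of nonzero weights. ∎

**Proof of Theorem 3.** By symmetry and rescaling, assume that $w_1=1>|w_i|$ for $i\ge2$, and put $T=\sum_{i\ge2}w_iZ_i$. Since $\phi(z)/|z|\to1$, there is a $\mu>1$ with $Ee^{\mu|T|}<\infty$. The density of the sum is $g(x)\propto Ee^{-\phi(x-T)}$. Suppose that $g\in\mathcal S_1$.

Let $R=2^k\to\infty$ and $\lambda=1-2/R$, which is the slope of $\phi$ on $[R/2,R]$. The function

$$\rho(y)=\phi(R+y)-\phi(R)-\lambda y$$

is nonnegative by convexity, and it equals $y_+/R$ on $[-R/2,R]$. Up to a factor not depending on $y$, $g(R+y)$ equals

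$$g_R(y)=e^{-\lambda y}Ee^{\lambda T}-D_R(y),\qquad D_R(y)=e^{-\lambda y}E\big[e^{\lambda T}\{1-e^{-\rho(y-T)}\}\big].$$

Fix $t>0$. By Theorem 1(b), the function

$$A_R(y)=\frac{g_R(y+t)+g_R(y-t)}{g_R(y)}-2\cosh\lambda t=\frac{2\cosh(\lambda t)D_R(y)-D_R(y+t)-D_R(y-t)}{g_R(y)}$$

is nondecreasing on $[-R,\infty)$. We evaluate it at two points.

First let $|y+R/4|\le t\le R/16$. Then $\rho(y-T)=0$ on $\{|T|\le R/8\}$, so

$$e^{\lambda y}D_R(y)\le E\big[e^{|T|};\,|T|>R/8\big]=o(1/R).$$

Since $Ee^{\lambda T}\ge1$, it follows that $R\,A_R(-R/4)\to0$.

Next let $y$ be fixed. Split the expectation at $|T|=R/4$, and use dominated convergence on the inner part and the exponential moment on the outer part. This gives

$$R\,D_R(y)\to D(y):=E\big[(y-T)_+\,e^{-(y-T)}\big],\qquad g_R(y)\to e^{-y}Ee^{T}.$$

Since $A_R(y)\ge A_R(-R/4)$ for large $R$, we obtain

$$D(y+t)\le2\cosh(t)\,D(y)\qquad\text{for all }y\in\mathbb R,\ t>0 .$$

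Now $D(y)\le P(T<y)\le Ce^{\mu y}$, while $D(1)>0$ because $T$ is symmetric. Taking $y=1-t$ gives $0<D(1)\le C'e^{-(\mu-1)t}$ for all $t>0$, a contradiction. ∎

### A.4. Proofs of statements in Section 3.4

Put $\alpha=a/2$, $\gamma=b/2$ and $c=\alpha+\gamma$, and write $\star$ for convolution on $(0,\infty)$. Let

$$f_{\alpha,v}(t)=\frac{v^\alpha t^{-\alpha-1}e^{-v/t}}{\Gamma(\alpha)},\qquad M_NF(r)=\int_0^\infty(\pi t)^{-N/2}e^{-r^2/t}F(t)\,dt .$$

Thus $f_{\alpha,v}$ is an inverse gamma density, and $M_N$ forms normal variance mixtures in $\mathbb R^N$. When the integrals converge absolutely, $M_N(F_1\star F_2)=M_NF_1*M_NF_2$. With $f=f_{\alpha,1}$ and $k=f_{\gamma,s^2}$, we have $\eta=M_Nf$ and $\xi_s=M_Nk$.

**Lemma 2.** *Let $0<b<2$. If $\Phi\ge0$ on $[0,\infty)$, then $\zeta_s$ is increasing for every $s$. Otherwise there is an $r>0$ such that $\zeta_s'(r)<0$ for all sufficiently small $s$.*

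**Proof.** Let $g=k\star f$ and $U=M_Ng=\xi_s*\eta$. Since $\zeta_s\propto(1+r^2)^{\alpha+N/2}U$, the derivative $\zeta_s'(r)$ has the sign of

$$\mathcal AU=\frac{1+r^2}{2r}\,U'+\Big(\alpha+\frac N2\Big)U .$$

For $G=(\pi t)^{-N/2}e^{-r^2/t}$ one has $\mathcal AG=(\alpha-1/t)G-t\,\partial_tG$. Integrate by parts in $t$. The boundary terms vanish because $g$ is bounded and $g(t)=O(t^{-1-\min(\alpha,\gamma)})$ at infinity. We obtain

$$\mathcal AU=\pi\,M_{N+2}W,\qquad W=(t^2g)'+(\alpha-1)\,tg-g .$$

Multiplication by $t$ is a derivation for $\star$, and $f$ and $k$ vanish to all orders at zero. Hence

$$tg=(tk)\star f+k\star(tf),\qquad (t^2g)'=(t^2k)'\star f+2(tk)\star(tf)'+k\star(t^2f)'.$$

Substituting

$$(t^2k)'=\{(1-\gamma)t+s^2\}k,\qquad(t^2f)'=\{(1-\alpha)t+1\}f,\qquad(tf)'=(1/t-\alpha)f,$$

we find

$$W=s^2g+(tk)\star\{(2/t-c)f\}.$$

Let $\tilde k=f_{1-\gamma,s^2}$. The substitution $u=t/w$ in the convolution integral shows that $t^{-\gamma}\star\tilde k=t^{-\gamma}e^{-s^2/t}$. Thus $tk=s^b\,\Gamma(\gamma)^{-1}\,t^{-\gamma}\star\tilde k$, and

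$$W=s^2g+\frac{s^b}{\Gamma(\gamma)}\,\tilde k\star W_0,\qquad W_0=t^{-\gamma}\star\{(2/t-c)f\}.\tag{A.5}$$

Note that $W_0$ does not depend on $s$. The same substitution gives

$$W_0(t)=\frac{t^{-c}}{\Gamma(\alpha)}\int_1^\infty(w-1)^{-\gamma}w^{c-1}\Big(\frac{2w}t-c\Big)e^{-w/t}\,dw.\tag{A.6}$$

Integrating over $t$ first, we get

$$M_{N+2}W_0(r)=C\,\Phi(r^2),\qquad C=\frac{\Gamma(c+N/2)}{\pi^{N/2+1}\,\Gamma(\alpha)}.$$

If $2w/t-c$ is replaced by its absolute value, the resulting integrand in $w$ is at most a constant times $(w-1)^{-\gamma}w^{-1-N/2}$, uniformly in $r$. This justifies the interchanges and shows that $\Phi$ is bounded and continuous. By (A.5),

$$\frac{\mathcal AU}{\pi}=s^2M_{N+2}g+\frac{Cs^b}{\Gamma(\gamma)}\,(M_{N+2}\tilde k)*\Phi(|\cdot|^2),$$

where the convolution is in $\mathbb R^{N+2}$.

The first term is positive and at most $s^2\sup M_{N+2}f$. The function $M_{N+2}\tilde k$ is a probability density that converges weakly to $\delta_0$ as $s\to0$. Hence $\Phi\ge0$ implies $\mathcal AU>0$ for every $s$. Also, since $b<2$,

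$$s^{-b}\mathcal AU(r)\to\pi C\,\Phi(r^2)/\Gamma(\gamma)\qquad\text{as }s\to0 .$$

This proves the second assertion. ∎

**Proof of Theorem 4.** Let $B$ be the set of $b>0$ for which $\zeta_s$ is nondecreasing for every $s$.

The set $B$ is closed in $(0,\infty)$, because $\zeta_s(r)$ is continuous in $b$. If $b'<b$, a gamma variable of shape $b'/2$ is the product of a gamma variable of shape $b/2$ and an independent beta variable. So the prior with $b'$ degrees of freedom is a scale mixture of priors with $b$ degrees of freedom. Hence $b\in B$ implies $(0,b]\subset B$.

For $b\ge2$, the prior satisfies (A1), and Theorem 1 shows that $\zeta_s$ is not nondecreasing for any sufficiently small $s$. We show below that $B$ is nonempty. Thus $B=(0,b^*]$ with $b^*<2$, and (i)–(iii) follow from Lemma 2. It remains to prove (iv).

*Upper bound.* For $0<\epsilon<1$,

$$(\xi_s*\eta)(r)\le\eta((1-\epsilon)r)+\xi_s(\epsilon r).$$

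If $b>a$, this gives $\limsup_{r\to\infty}\zeta_s(r)\le1$. Since $\int\zeta_s\eta=1$ and $\zeta_s(0)<1$, the function $\zeta_s$ cannot be nondecreasing. Hence $b^*\le a$.

*The bound $b^*\ge\min(a,1)$.* It suffices to show that $W_0\ge0$ when $b=\min(a,1)$. Put $\tau=1/t$, and let $v>0$ be a random variable with density proportional to $v^{-\gamma}(1+v)^{c-1}e^{-\tau v}$. By (A.6), $W_0(t)$ has the sign of $S=2\tau(1+Ev)-c$. Integration by parts gives

$$\tau Ev=1-\gamma+(c-1)\,E\frac v{1+v}.$$

If $b=a\le1$, then $c\le1$. So $\tau Ev\ge c-\gamma=c/2$ and $S>0$.

If $b=1\le a$, then $c\ge1$. Write $v=z^2$, where $z$ has density proportional to $e^{-\ell(z)}$ on $\mathbb R$, with $\ell(z)=\tau z^2-(c-1)\log(1+z^2)$. Since

$$\frac{2(1-v)}{(1+v)^2}-\frac{1-v}{1+v}=\Big(\frac{1-v}{1+v}\Big)^2\ge0,$$

we obtain

$$S=2\tau-(c-1)E\frac{1-v}{1+v}\ \ge\ 2\tau-2(c-1)E\frac{1-v}{(1+v)^2}=E\ell''(z)=E\ell'(z)^2\ \ge\ 0 .$$

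*The bound for large $a$.* Let $b=2-48e^{-a/13}$. We may assume that $b>0$, which forces $c>8$. By (A.6), $W_0(1/\tau)$ has the sign of

$$\int_\tau^\infty(u-\tau)^{-\gamma}h(u)\,(2u-c)\,du,\qquad h(u)=u^{c-1}e^{-u}.$$

This is positive if $\tau\ge c/2$. Otherwise, use the fact that $h$ increases on $(0,7c/8]$. The negative part of the integral is at most $c^{2-\gamma}h(c/2)/(1-\gamma)$. The interval $[3c/4,7c/8]$ contributes at least $c^{2-\gamma}h(3c/4)/16$. Since $\log(3/2)-1/4>2/13$ and $2c\ge a$,

$$(1-\gamma)\,\frac{h(3c/4)}{h(c/2)}=24e^{-a/13}\Big(\frac32\Big)^{c-1}e^{-c/4}\ \ge\ 16 .$$

Hence $W_0\ge0$ and $b\in B$. ∎

**Proof of Corollary 3.** By Theorem 4(iv), $b^*\ge1$, and $\zeta_s$ is linear in the prior. This proves the first assertion.

Let $G$ be standard normal, with density $\varphi$. The horseshoe prior is the law of $|G|$ times an independent Cauchy variable. The quasi-Cauchy density is

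$$\frac1{\sqrt{2\pi}}\Big\{1-|\theta|\,\frac{P(G>|\theta|)}{\varphi(\theta)}\Big\}=\frac1{\sqrt{2\pi}}\,E\frac{G^2}{\theta^2+G^2},$$

by the representation $P(G>u)/\varphi(u)=E[u/(u^2+G^2)]$, $u>0$, of Mills' ratio. Both priors are therefore scale mixtures of Cauchy distributions. ∎
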